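\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}{\bar\rho}

\title{\Huge Theory of Learning with the GMM Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Li and Zhang found the limit of one value of the ``generalized min-max'' (GMM) kernel as the dimension $n$ grows. We find the limit of the predictor that ridge regression builds from this kernel and $m$ examples, when the ridge is bounded away from zero. Suppose that the coordinates are iid with a finite first moment and that the label is a fixed square integrable variable. For $n^k\ll m\ll n^{k+1}$, the predictor converges to the best approximation by a sum of arbitrary functions of $k$ coordinates, and no permutation invariant kernel does better. For $m$ proportional to $n^k$, we compute the limiting test error and prove that the prediction is asymptotically normal. In contrast, ridge regression with a fixed smooth function of the ``cosine'' cannot learn a non-polynomial function of one coordinate from polynomially many examples.

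The limits come from a general theorem that puts no restriction on how fast $m$ grows. It applies to any bounded kernel whose feature map has quadratic forms of vanishing variance, provided that a population residual is uniformly square integrable. For GMM on iid coordinates, the variance condition is equivalent to the tail condition of Li and Zhang. For the $t$-distribution it holds when $\nu\ge1$, and asymptotic normality fails for every $\nu<1$.
\end{abstract}

\section{Introduction}

A kernel method sees its data only through a similarity. For $x\in\R^n$, write $|x|=\sum_i|x_i|$, and let $A_x$ be the set of pairs $(i,t)$ with $t$ strictly between $0$ and $x_i$. Let $I(x,x')$ and $M(x,x')$ be the total lengths of $A_x\cap A_{x'}$ and $A_x\cup A_{x'}$. The GMM kernel is
\begin{align}\label{eqn_gmm}
g_n(x,x')=\frac{I(x,x')}{M(x,x')}=\frac{|x|+|x'|-|x-x'|}{|x|+|x'|+|x-x'|},\qquad g_n(0,0)=1 .
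\end{align}
It has no tuning parameter, it can be linearized by hashing, and it performs well on many datasets~\cite{Li15,Li16}.

Li and Zhang~\cite{LZ} set out to explain this performance. They showed that $g_n$ converges in probability to a constant when the pairs $(x_i,x_i')$ are iid elliptical and the radial variable $W$ satisfies
\begin{align}\label{cond}
\lim_{t\to\infty}\frac{t\,\P(W>t)}{\E\min(W,t)}=0 .
\end{align}
This is slightly weaker than $\E W<\infty$. A limit for one pair of vectors, however, does not say what the kernel learns. With independent examples, most entries of the kernel matrix approach the same constant, and the information is in their fluctuations.

In this paper we analyze the predictor itself. Given iid examples $z_j=(x^{(j)},y^{(j)})$, $1\le j\le m$, with law $P$, kernel ridge regression returns
\begin{align}\label{eqn_krr}
\hat f(x)=\sum_{j=1}^m\alpha_j\,g_n(x,x^{(j)}),\qquad \alpha=(\mathbf K+\lambda)^{-1}\mathbf y ,
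\end{align}
where $\mathbf K$ is the kernel matrix and $\mathbf y$ is the vector of labels. The test error is $R(\hat f)=\int(y-\hat f(x))^2dP$. Limits are taken as $n\to\infty$. Throughout, $m=m_n\to\infty$ and $\lambda=\lambda_n\ge\lambda_0$ for an arbitrary constant $\lambda_0>0$.

Our starting point is an exact property of (\ref{eqn_gmm}): erasing different coordinates of $x$ moves its feature vector in orthogonal directions. As a result, quadratic forms of the feature vector concentrate under (\ref{cond}) (Theorem~\ref{thm_var}). We then show that this weak concentration, with an integrability condition on the residual, determines the test error and the law of the prediction at every sample size (Theorem~\ref{thm_normal}). Theorems~\ref{thm_curve} to~\ref{thm_compare} make the answer explicit and compare GMM with other kernels.

\vspace{0.1in}

Much is known for rotation invariant kernels on light-tailed data. They learn only polynomials of bounded degree from polynomially many examples~\cite{GMMM,DWY,MMM}. On the sphere, their exact test error at $m\asymp n^k$ is given in~\cite{XHMLP}. The general formula for the test error is not new; see~\cite{CBP} for a heuristic derivation. The closest rigorous results are those of Cheng and Montanari~\cite{CM} and of Misiakiewicz and Saeed~\cite{MS}. The first assumes sub-Gaussian type concentration of the features. The second assumes tail bounds for the leading eigenfunctions and a nearly diagonal kernel matrix for the remaining ones. These papers give non-asymptotic relative errors and allow a vanishing ridge, which we do not.

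For heavy-tailed data such hypotheses are not available. For instance, two examples with nearly equal huge entries in the same coordinate are almost duplicates. Theorem~\ref{thm_normal} asks only for a variance bound on the features, of the kind used in~\cite{BZ} for limiting spectra, and it also gives the limit law of the prediction. Its proof uses the martingale interpolation of~\cite{CM} and an exchangeability argument in the style of~\cite{MR}. The new ingredients are a comparison process with bounded moments of all orders and a derivation of the Lyapunov condition from the variance bound. That $\ell_1$-type kernels respond to nonlinear effects of single coordinates has been noted in work on feature selection~\cite{RLJ}.

\section{An Example Based on the $t$-Distribution}

Let the coordinates be independent $t$ variables with $\nu$ degrees of freedom, and let
\[
y=\sgn(x_1)+\sgn(x_2x_3)+\xi ,
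\]
where $\xi$ is independent noise with mean $0$ and variance $1$. The signal is the sum of a decision stump and a tree of depth two.

For $\nu>1$ and any fixed $\lambda>0$, the test error of GMM tends to
\[
3\ \text{ if } 1\ll m\ll n,\qquad 2\ \text{ if } n\ll m\ll n^2,\qquad 1\ \text{ if } n^2\ll m\ll n^3 .
\]
Theorem~\ref{thm_curve} gives these values and the curves at $m\asymp n$ and $m\asymp n^2$. The variance of the data may be infinite.

For $\nu\le1$, let $\lambda\to\infty$, however slowly. The two terms are still learned in turn, as $m/\lambda$ passes $a_n$ and $a_n^2$. Here $a_n=n\log n$ for $\nu=1$ and $a_n=n^{1/\nu}$ for $\nu<1$ (Theorem~\ref{thm_heavy}).

The normalized Gaussian kernel $e^{c(Cos-1)}$, with $c>0$ fixed and $Cos$ the cosine similarity, behaves differently. For every $\nu$, it fails to learn even the label $\sgn(x_1)$ from polynomially many examples (Theorem~\ref{thm_compare}).

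\section{Analysis Based on Independent Coordinates}

In this section $P$ may change with $n$. We write $\|\cdot\|_p$ for the norm of $L^p(P)$, assume $\|y\|_2<\infty$, and use the following notation.
\begin{itemize}
\item $p_i=|x_i|/|x|$ (with $p_i=0$ if $x=0$), and $\epsilon_n=\E\max_ip_i$.
\item $\Phi$ is a feature map into a separable Hilbert space, so that $g_n(x,x')=\ip{\Phi(x)}{\Phi(x')}$. We put
\[
v_n=\sup\big\{\Var\ip{\Phi(x)}{A\Phi(x)}:\ A \text{ self-adjoint},\ \|A\|\le1\big\}.
\]
This number is at most $1$ and does not depend on the choice of $\Phi$.
\item $T$ is the integral operator on $L^2(P)$ with kernel $g_n$. Its eigenvalues $s_1\ge s_2\ge\cdots$ add up to $1$.
\end{itemize}

\begin{theorem}\label{thm_var}\textbf{(Concentration)}
\begin{itemize}
\item If the coordinates of $x$ are independent, then $v_n\le24\,\epsilon_n$.
\item If they are iid copies of a fixed nonconstant variable $X$, then also $v_n\ge(\epsilon_n^2-1/n)/4$. In this case $v_n\to0$ if and only if $W=|X|$ satisfies (\ref{cond}).
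\end{itemize}
\end{theorem}

The coordinates in the first statement need not have the same law. It therefore also applies, conditionally on the scales, when each coordinate has a heavy-tailed scale shared by all examples, as in the $t$ model of~\cite{LZ}.

Define the effective ridge $\kappa\in[\lambda,\lambda+1]$ and the number $\eta$ by
\begin{align}\label{eqn_kappa}
\kappa=\lambda+\sum_i\frac{\kappa s_i}{\kappa+ms_i},\qquad \eta=\sum_i\frac{ms_i^2}{(\kappa+ms_i)^2}\le1-\frac{\lambda}{\kappa}.
\end{align}
Dividing the first equation by $\kappa$ shows that it has exactly one positive solution. The population fit, its residual and the predicted variance are
\[
f_*=mT(\kappa+mT)^{-1}y,\qquad r=y-f_*(x),\qquad \sigma_n^2=\frac{\eta}{1-\eta}\,\|r\|_2^2 .
\]

\begin{theorem}\label{thm_normal}\textbf{(Test Error and Asymptotic Normality)}
\begin{itemize}
\item Suppose that the coordinates are independent, that $\epsilon_n\to0$, and that the variables $r^2$ are uniformly integrable in $n$. Then, however fast or slowly $m$ grows,
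\begin{align}\label{eqn_risk}
\E\Big|R(\hat f)-\frac{\|r\|_2^2}{1-\eta}\Big|\to0,\qquad \E\|\hat f-f_*\|_2^2-\sigma_n^2\to0 .
\end{align}
Moreover, for an independent test example $(x,y)$,
\begin{align}\label{eqn_clt}
d_{BL}\Big(\mathrm{Law}\big(\hat f(x)-f_*(x)\,\big|\,x,y\big),\ N(0,\sigma_n^2)\Big)\to0\quad\text{in probability},
\end{align}
where $d_{BL}$ is the bounded Lipschitz distance.
\item More generally, (\ref{eqn_risk}) and (\ref{eqn_clt}) hold for any laws $P$ and any kernels with feature maps satisfying $\|\Phi\|\le1$, provided that $v_n/\lambda^2\to0$ and the $r^2$ are uniformly integrable.
\item For iid $t$ coordinates, $\epsilon_n\to0$ when $\nu\ge1$. When $\nu<1$, (\ref{eqn_clt}) is false for GMM with independent random signs as labels, $\lambda=1$, and $m=\lfloor\gamma n\rfloor$ with $\gamma>0$ small enough.
\end{itemize}
\end{theorem}

The second statement is useful beyond GMM. For example, a Gaussian kernel of bandwidth $b$ has a $1/b$-Lipschitz feature map. Hence $v_n\le4c/b^2$ for every data law with Poincar\'e constant $c$, whether or not it has any symmetry.

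\section{Learning Curves}

From now on we fix one infinite random sequence $(x_1,x_2,\dots)$ and one label $y$ with $\E y^2<\infty$. The kernel uses the first $n$ coordinates. Let $f=\E[y\mid x_1,x_2,\dots]$. Let $f_{\le k}$ be its projection on the closed span of all square integrable functions of at most $k$ coordinates, and let $f_{>k}=f-f_{\le k}$. Every finite sum of decision trees of depth $k$ lies in this span. Uniform integrability is not assumed below; it is verified in the proofs.

Suppose first that the coordinates are iid copies of a nonconstant $X$ with $\E|X|<\infty$, and let $X'$ be an independent copy. We need three more definitions.
\begin{itemize}
\item $g=\E I(X,X')/\E M(X,X')\in(0,1)$ is the limit of $g_n$ for two independent examples. For centered Gaussian data, $g=3-2\sqrt2$, which is the limit $f_\infty$ of~\cite{LZ} at $\rho=0$.
\item $B(s,t)=\{I(s,t)-\E I(s,X)-\E I(X,t)+\E I(X,X')\}/\E M(X,X')$. The eigenfunctions $e_j$ of this kernel with eigenvalues $\beta_j>0$ form an orthonormal basis of the centered square integrable functions of $X$, and $\sum_j\beta_j=(1-g)/2$ (Appendix~\ref{app_curve}).
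\item For $S=\{i_1<\dots<i_k\}$ and $J=(j_1,\dots,j_k)$, we write $|J|=k$ and
\[
e_{S,J}=e_{j_1}(x_{i_1})\cdots e_{j_k}(x_{i_k}),\qquad b_J=(1+g)\,\beta_{j_1}\cdots\beta_{j_k}.
\]
For $k=0$ we put $e_{\emptyset,\emptyset}=1$ and $b_\emptyset=g$.
\end{itemize}

\begin{theorem}\label{thm_curve}\textbf{(Exact Learning Curve)}\quad
Let the coordinates be iid and nonconstant with a finite first moment, and let $\lambda>0$ be fixed.
\begin{itemize}
\item If $k\ge0$ and $n^k\ll m\ll n^{k+1}$, then $\E\|\hat f-f_{\le k}\|_2^2\to0$.
\item Suppose that $k\ge1$ and $m/\binom nk\to\gamma\in(0,\infty)$. Define $\bar\kappa>0$, $\bar\eta$ and $\bar f$ by
\begin{gather*}
\bar\kappa=\lambda+2\Big(\frac{1-g}2\Big)^{k+1}+\sum_{|J|=k}\frac{\bar\kappa\, b_J}{\bar\kappa+\gamma b_J},\qquad
\bar\eta=\sum_{|J|=k}\frac{\gamma b_J^2}{(\bar\kappa+\gamma b_J)^2},\\
\bar f=f_{\le k-1}+\sum_{|S|=|J|=k}\frac{\gamma b_J}{\bar\kappa+\gamma b_J}\,\ip{f}{e_{S,J}}\,e_{S,J}.
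\end{gather*}
Then $R(\hat f)\to\bar R=\|y-\bar f\|_2^2/(1-\bar\eta)$ in $L^1$. At a test example, $\hat f(x)-\bar f(x)$ converges in distribution to $N(0,\bar\eta\bar R)$ and is asymptotically independent of $(x,y)$.
\end{itemize}
\end{theorem}

The term $2((1-g)/2)^{k+1}$ is a ridge that the kernel adds by itself. In this way the pairwise limit studied in~\cite{LZ} enters the test error. For labels $y=\pm1$ with $\bar R>0$, the theorem also gives the limiting error rate of the classifier $\sgn\hat f$. It equals $\P\big(y\bar f(x)+(\bar\eta\bar R)^{1/2}Z<0\big)$, where $Z$ is an independent standard normal variable.

Without a first moment, the typical size of $|x|$ takes the place of $n$.

\begin{theorem}\label{thm_heavy}\textbf{(Consistency without Moments)}\quad
Let $k\ge1$, and let $a_n\to\infty$ be such that $|x|/a_n$ is bounded in probability.
\begin{itemize}
\item Let the coordinates be arbitrarily dependent, with $\P(x_1=0)=0$, and let $f=f_{\le k}$. If $\lambda\to\infty$ and $m/\lambda\gg a_n^k$, then $\E\|\hat f-f\|_2^2\to0$.
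\item Let the coordinates be iid and nonconstant, and let $a_n/|x|$ also be bounded in probability. If $\lambda\to\infty$ and $a_n^k\ll m/\lambda\ll a_n^{k+1}$, then $\E\|\hat f-f_{\le k}\|_2^2\to0$. If $m\ll a_n^{k+1}$, then $\liminf\E\|\hat f-f\|_2^2\ge\|f_{>k}\|_2^2$ for every choice of $\lambda\ge\lambda_0$.
\end{itemize}
\end{theorem}

\section{Comparison with Other Kernels}

The last theorem shows that the first statement of Theorem~\ref{thm_curve} cannot be improved by any kernel that treats the coordinates symmetrically, and that smooth cosine kernels fall far short of it. Its two parts adapt known ideas: the dimension bound of~\cite{Hsu} and the Taylor expansion behind the polynomial barrier of~\cite{DWY}.

\begin{theorem}\label{thm_compare}
Let the coordinates be iid and nonconstant. No moment of them is assumed.
\begin{itemize}
\item For each $n$, take any bounded kernel that is unchanged when both arguments undergo the same permutation of coordinates. Let $\tilde f$ be any data-dependent linear combination of its sections at the training points. If $m\ll n^{k+1}$, then $\liminf\E\|\tilde f-f\|_2^2\ge\|f_{>k}\|_2^2$.
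\item Let $\tilde f$ be the estimator (\ref{eqn_krr}) with $\lambda\ge\lambda_0$ and a positive definite kernel $\varphi(Cos(x,x'))$, where $\varphi\in C^\infty[-1,1]$ is fixed and $Cos=0$ if an argument is zero. Let $f$ be a function of $x_1$ that is not almost surely equal to a polynomial. If $m=n^{O(1)}$, then $\liminf\E\|\tilde f-f\|_2^2>0$.
\end{itemize}
\end{theorem}

\section{Concluding Remarks}

These results give one explanation for the performance of GMM. On iid coordinates with a finite mean, the exponent of the sample size needed to learn a fixed effect is the number of coordinates that interact in it. The exponent does not depend on how nonlinear the effect is, no permutation invariant kernel has a smaller one, and GMM attains it without tuning. Condition (\ref{cond}), which Li and Zhang used for a single kernel value, is exactly the condition under which all bounded quadratic forms of the feature vector concentrate.

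We have not treated exact interpolation ($\lambda=0$), losses other than the square, or rates of convergence. For $\nu<1$ we have found the learning thresholds and shown that the normal limit fails, but we have not identified the limit that replaces it.

\appendix

\section{Proof of Theorem~\ref{thm_var}}

Let $x\neq0$, and let $x^i$ be $x$ with its $i$th coordinate set to zero. By (\ref{eqn_gmm}), $g_n(x,x^i)=1-p_i$ and $g_n(x^i,x^j)=1-p_i-p_j$ for $i\ne j$. The vectors $\Delta_i=\Phi(x)-\Phi(x^i)$ therefore satisfy
\[
\|\Delta_i\|^2=2p_i,\qquad \ip{\Delta_i}{\Delta_j}=0\quad(i\ne j).
\]
This also holds for $x=0$. Let $F(x)=\ip{\Phi(x)}{A\Phi(x)}$ with $A$ self-adjoint and $\|A\|\le1$. Then $F(x)-F(x^i)=2\ip{A\Phi(x)}{\Delta_i}-\ip{\Delta_i}{A\Delta_i}$, and Bessel's inequality gives
\[
\Big(\sum_i\big(F(x)-F(x^i)\big)^2\Big)^{1/2}\le2\big(2\max_ip_i\big)^{1/2}+2\Big(\sum_ip_i^2\Big)^{1/2}\le\big(24\max_ip_i\big)^{1/2}.
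\]
The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} states that $\Var F\le\sum_i\E(F-F_i)^2$ whenever $F_i$ does not depend on $x_i$. The upper bound follows.

For the lower bound we use an explicit feature map. Since $M=|x|+|x'|-I$, we have the classical series $g_n=\sum_{j\ge1}I^j/(|x|+|x'|)^j$ (compare~\cite{Gower}). Let $\chi_j(s)\in L^2(0,\infty)$ be the function $u\mapsto e^{-su}(u^{j-1}/(j-1)!)^{1/2}$, so that $\ip{\chi_j(s)}{\chi_j(s')}=(s+s')^{-j}$. We may then take
\begin{align}\label{eqn_feature}
\Phi(x)=\bigoplus_{j\ge1}1_{A_x}^{\otimes j}\otimes\chi_j(|x|)\qquad(x\ne0),
\end{align}
with $\Phi(0)$ an additional orthogonal unit vector. The $j$th block has squared norm $2^{-j}$.

Let $A$ multiply the part of the first block that belongs to coordinate $i$ by a sign, and let it vanish elsewhere. Then $F=\frac12\sum_i\pm p_i$. The average of $\Var F$ over all signs is $\frac14\sum_i\Var p_i$. This is at least $(\epsilon_n^2-1/n)/4$, because $\E p_i\le1/n$.

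Finally, for iid nonnegative variables that are not identically zero, the ratio of the maximum to the sum tends to zero in probability if and only if (\ref{cond}) holds~\cite{OB}. \qed

\vspace{0.1in}

We record a perturbation bound for later use. We have $T=VV^*$, where $Vw=\ip{w}{\Phi(\cdot)}$, and $\|V\|_{HS}^2=\E\|\Phi\|^2$. Let $\Phi'$ be another feature map with $\E\|\Phi'\|^2\le1$, with operator $T'$ and eigenvalues $s_i'$. Then
\begin{align}\label{eqn_pert}
\sum_i|s_i-s_i'|\le\|T-T'\|_{\rm tr}\le2\big(\E\|\Phi-\Phi'\|^2\big)^{1/2}.
\end{align}
The first inequality is the Lidskii--Mirsky inequality for the trace norm~\cite[Chapter 1]{Simon}. The second follows from $T-T'=(V-V')V^*+V'(V-V')^*$.

\section{Proof of Theorem~\ref{thm_normal}}

By Theorem~\ref{thm_var}, the first statement follows from the second. We prove the second in Steps 1 to 5 and the third in Step 6.

Dividing $\Phi$ by $\sqrt\lambda$ turns the ridge into $1$ and leaves $\hat f$, $f_*$, $\eta$ and $\theta:=\lambda/\kappa$ unchanged. After this rescaling, $\|\Phi\|^2\le1/\lambda_0$ and
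\begin{align}\label{eqn_Q}
\Var\ip{\Phi}{A\Phi}\le v\|A\|^2\quad\text{for all self-adjoint }A,\qquad v\to0 .
\end{align}
We regard $\Phi$ as a function of $z=(x,y)$. Write $\Phi_j=\Phi(z_j)$ and $\Sigma=\E\Phi\Phi^T$, and let $z_0$ be the test example. For $0\le t\le m$ put
\begin{gather*}
G_t=\Big(1+\theta(m-t)\Sigma+\sum_{j=1}^t\Phi_j\Phi_j^T\Big)^{-1},\qquad
w_t=G_t\Big(\theta(m-t)\E[y\Phi]+\sum_{j=1}^ty^{(j)}\Phi_j\Big),\\
\rho_t(z)=y-\ip{w_t}{\Phi(z)}.
\end{gather*}
Then $\rho_0=r$ and $\rho_m=y-\hat f$. With $h=\tr\Sigma G_0$ and $\underline\theta=\lambda_0/(1+\lambda_0)$, the equations (\ref{eqn_kappa}) become
\[
\theta=\frac1{1+h}\ge\underline\theta,\qquad \eta=\theta^2m\tr\big[(\Sigma G_0)^2\big]\le1-\underline\theta .
\]

Fix $\delta\in(0,1/2)$ and a truncation level $L$, and let $\ell=\lfloor(1-\delta)m\rfloor$. Constants $C_0$ depend only on $\lambda_0$ and $\sup_n\|r\|_2$. Constants $C$ may also depend on $\delta$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$ and $L$, and are uniform in $t<\ell$. We write $\E_t$ for expectation given $z_1,\dots,z_t$.

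\begin{lemma}\label{lem_gron}
Let $X_{t+1}-X_t=U_t+A_t$ in a Hilbert space, where $X_0$ is deterministic and the $U_t$ are martingale differences. If $m\E\|U_t\|^2+m^2\E\|A_t\|^2\le C\,\E\|X_t\|^2+o(1)$ for $t<\ell$, then $\max_{t\le\ell}\E\|X_t\|^2\le3e^{3C}\|X_0\|^2+o(1)$.
\end{lemma}
\begin{proof}
We have $\E\|X_t\|^2\le3\|X_0\|^2+3\sum_{s<t}(\E\|U_s\|^2+m\E\|A_s\|^2)$. Apply Gronwall's inequality.
\end{proof}

For $t<\ell$ let $H_t=(G_t^{-1}-\theta\Sigma)^{-1}$, and define
\[
K_t(z,z')=\ip{\Phi(z)}{H_t\Phi(z')},\quad \theta_t(z)=\frac1{1+K_t(z,z)},\quad V_t(z)=m\int K_t(z,z')^2dP(z').
\]
Since $H_t^{-1}\succeq1+\theta\delta m\Sigma$, we have $\|mH_t\Sigma H_t\|\le C$. We also write $K_t$ for the integral operator with this kernel. Then
\begin{align}\label{eqn_bounds}
|K_t|\le C,\quad V_t\le C,\quad \|K_t\psi\|_2\le\frac Cm\|\psi\|_2,\quad\|K_t\psi\|_\infty\le\frac C{\sqrt m}\|\psi\|_2 .
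\end{align}
The Sherman--Morrison formula gives
\begin{align}\label{eqn_SM}
G_{t+1}=H_t-\theta_t(z_{t+1})\,H_t\Phi_{t+1}\Phi_{t+1}^TH_t .
\end{align}

\paragraph{Step 1: the resolvent.} Let $q(s)=\eta/(1-s\eta)$, which solves $q'=q^2$ and is at most $1/\underline\theta$ on $[0,1]$. We claim that
\begin{align}\label{eqn_step1}
\E\|\theta_t-\theta\|_2^2=o(1),\qquad \E\|\theta^2V_t-q(t/m)\|_2^2=o(1).
\end{align}
Let $N_t=\Sigma^{1/2}G_t\Sigma^{1/2}$ and $\tilde N_t=\Sigma^{1/2}H_t\Sigma^{1/2}$. Both have norm at most $C/m$ and trace at most $C$, and $\tilde N_t-N_t=\theta\tilde N_tN_t$. The vector $u=\Sigma^{1/2}H_t\Phi_{t+1}$ satisfies $\|u\|^2=V_t(z_{t+1})/m$ and $\E_tuu^T=\tilde N_t^2$. By (\ref{eqn_SM}),
\[
\Delta N:=N_{t+1}-N_t=\theta\tilde N_t^2-\theta_t(z_{t+1})\,uu^T+O(m^{-2})
\]
in trace norm. Since $\|\tilde N_t^2\|_{HS}=O(m^{-3/2})$, it follows that
\begin{gather*}
\|\Delta N\|_{\rm tr}\le C/m,\qquad m\|\E_t\Delta N\|_{\rm tr}\le C\|\theta_t-\theta\|_2+C/m,\\
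m\|\Delta N\|_{HS}=(\theta_tV_t)(z_{t+1})+O(m^{-1/2}).
\end{gather*}
By (\ref{eqn_Q}), $\|\theta_t-\theta\|_2\le\sqrt v+|\tr N_t-h|+C/m$. Lemma~\ref{lem_gron}, applied to $X_t=\tr N_t-h$, gives the first claim.

Next let $q_t=\theta^2m\|N_t\|_{HS}^2$, so that $q_0=\eta$ and $q_t\le C$. The function $\theta^2V_t$ is a quadratic form in $\Phi$ with mean $q_t+O(1/m)$ and variance $O(v)$. The increment
\[
q_{t+1}-q_t=\theta^2m\big(2\tr(N_t\Delta N)+\|\Delta N\|_{HS}^2\big)
\]
is $O(1/m)$. By the estimates above, $m\E_t(q_{t+1}-q_t)-q_t^2$ tends to zero in mean square. Lemma~\ref{lem_gron}, applied to $X_t=q_t-q(t/m)$, gives the second claim.

\paragraph{Step 2: a comparison martingale.} For a function $\psi$ determined by $z_1,\dots,z_t$, put
\[
D_t\psi=K_t(\cdot,z_{t+1})\,\psi(z_{t+1})-K_t\psi .
\]
Then $\E_tD_t\psi=0$, and for $p\ge2$,
\begin{align}\label{eqn_D}
\E_t|D_t\psi(z)|^p\le2^p\int|K_t(z,z')|^p|\psi(z')|^pdP(z'),\qquad \E_t\|D_t\psi\|_2^2\le\frac Cm\|\psi\|_2^2 .
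\end{align}
The definitions give $w_{t+1}-w_t=G_{t+1}\big(\rho_t(z_{t+1})\Phi_{t+1}-\theta\int\rho_t\Phi\,dP\big)$. By (\ref{eqn_SM}), this is
\[
\rho_{t+1}=\rho_t-D_t\psi_t-K_t(\psi_t-\theta\rho_t),\qquad \psi_t=\theta_t\cdot(\rho_t+\theta K_t\rho_t).
\]
We compare $\rho_t$ with the martingale defined by
\[
\br_0=r\,1\{|r|\le L\},\qquad \br_{t+1}=\br_t-\theta D_t\br_t .
\]
For $p\ge2$ we have $|a+d|^p\le|a|^p+p|a|^{p-2}ad+c_p(|a|^{p-2}d^2+|d|^p)$. Combine this with (\ref{eqn_D}), the bound $|K_t|\le C$, and the inequality $|a|^{p-2}b^2\le|a|^p+|b|^p$. We get
\[
\E_t\|\br_{t+1}\|_p^p\le\|\br_t\|_p^p+O(1)\iint K_t(z,z')^2\big(|\br_t(z)|^p+|\br_t(z')|^p\big)\,dP\,dP\le\big(1+O(1/m)\big)\|\br_t\|_p^p .
\]
Hence, for every fixed $p$,
\begin{align}\label{eqn_Lp}
\max_{t\le\ell}\E\|\br_t\|_p^p=O(1).
\end{align}
By H\"older's inequality, the bounded errors in (\ref{eqn_step1}) remain negligible after multiplication by any power of $\br_t$.

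The difference $X_t=\rho_t-\br_t$ has increments $-D_t(\psi_t-\theta\br_t)-K_t(\psi_t-\theta\rho_t)$. Both $\|\psi_t-\theta\br_t\|_2$ and $\|\psi_t-\theta\rho_t\|_2$ are at most
\[
C\|X_t\|_2+\|(\theta_t-\theta)\br_t\|_2+C\|\br_t\|_2/m .
\]
Lemma~\ref{lem_gron} now yields
\begin{align}\label{eqn_close}
\E\|\rho_\ell-\br_\ell\|_2^2\le C\,\|r1\{|r|>L\}\|_2^2+o(1).
\end{align}
By uniform integrability, the first term on the right tends to zero as $L\to\infty$, uniformly in $n$.

\paragraph{Step 3: the error at time $\ell$.} Let $Y_t=\|\br_t\|_2^2$ and $Y(s)=Y_0/(1-s\eta)$, so that $Y'=qY$. We have
\[
Y_{t+1}-Y_t=-2\theta\ip{\br_t}{D_t\br_t}+\theta^2\|D_t\br_t\|_2^2 .
\]
The inner product is centered. By (\ref{eqn_bounds}), its conditional variance is at most
\[
\int(K_t\br_t)^2\br_t^2\,dP\le\|K_t\br_t\|_\infty\|K_t\br_t\|_2\|\br_t\|_4^2\le Cm^{-3/2}\|\br_t\|_4^4 .
\]
Also $\E_t\|D_t\br_t\|_2^4\le Cm^{-2}\|\br_t\|_4^4$. The drift satisfies
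\[
m\E_t(Y_{t+1}-Y_t)=\int\theta^2V_t\br_t^2\,dP-m\theta^2\|K_t\br_t\|_2^2 .
\]
By (\ref{eqn_step1}) and (\ref{eqn_Lp}), this differs from $q(t/m)Y_t$ by $o(1)$ in mean square. Lemma~\ref{lem_gron} gives
\begin{align}\label{eqn_Y}
\max_{t\le\ell}\E\big(Y_t-Y(t/m)\big)^2\to0 .
\end{align}
Using (\ref{eqn_close}) and then letting $L\to\infty$, we obtain
\begin{align}\label{eqn_ell}
\E\Big|\,\|\rho_\ell\|_2^2-\frac{\|r\|_2^2}{1-(1-\delta)\eta}\Big|\to0 .
\end{align}

\paragraph{Step 4: normality at time $\ell$.} We first show that
\begin{align}\label{eqn_four}
m\iint K_t^4\,dP\,dP=o(1),
\end{align}
with a deterministic bound. Condition on $z_1,\dots,z_t$. The vector $\Psi=H_t^{1/2}\Phi$ is bounded, satisfies (\ref{eqn_Q}), and has $\|\E\Psi\Psi^T\|\le C/m$. Let $\Psi_1,\dots,\Psi_m$ be further independent copies, and let $\Gamma=\sum_j\Psi_j\Psi_j^T$. Then $\E\tr\Gamma^2\le Cm$. Let $\Pi$ be the spectral projection of $\Gamma$ on $[0,\Lambda]$. We have
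\[
\sum_j\E\ip{\Psi}{(1-\Pi)\Psi_j}^4\le\frac Cm\,\E\tr\big[(1-\Pi)\Gamma\big]\le\frac C\Lambda .
\]
For any signs, the operator $\sum_j\pm\Pi\Psi_j\Psi_j^T\Pi$ has norm at most $\Lambda$. Apply (\ref{eqn_Q}) to it, with the $\Psi_j$ fixed, and average over the signs. This gives $\sum_j\Var\big(\ip{\Psi}{\Pi\Psi_j}^2\big)\le v\Lambda^2$. Each of these squares has mean at most $C/m$. Thus the left side of (\ref{eqn_four}) is at most $C(1/\Lambda+v\Lambda^2+1/m)$. Since $\Lambda$ is arbitrary, (\ref{eqn_four}) follows.

Given $z_0$, the sum $(\br_0-\br_\ell)(z_0)=\theta\sum_{t<\ell}D_t\br_t(z_0)$ is a martingale. By (\ref{eqn_D}), H\"older's inequality, (\ref{eqn_Lp}) and (\ref{eqn_four}),
\[
\sum_{t<\ell}\E|D_t\br_t(z_0)|^3\le8\sum_{t<\ell}\Big(\E\iint K_t^2\br_t^4\Big)^{3/4}\Big(\E\iint K_t^6\Big)^{1/4}=o(1).
\]
The conditional variance of the $t$th increment, multiplied by $m$, is
\[
m\theta^2\int K_t(z_0,z)^2\br_t(z)^2dP(z)-m\theta^2\big(K_t\br_t(z_0)\big)^2 .
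\]
The second term has mean $O(1/m)$. In the first, replacing $\br_t^2$ by $\min(\br_t^2,\Lambda)$ costs $O(1/\Lambda)$ in mean. It leaves a quadratic form in $\Phi_0$ whose operator has norm at most $C\Lambda$. By (\ref{eqn_Q}), the first term is therefore within $o(1)$, in $L^1$, of its average over $z_0$, which is $\int\theta^2V_t\br_t^2dP$.

By (\ref{eqn_step1}) and (\ref{eqn_Y}), the sum of the conditional variances is thus within $o(1)$, in $L^1$, of the constant
\[
\int_0^{1-\delta}q(s)Y(s)\,ds=Y(1-\delta)-Y_0 .
\]
A martingale array is asymptotically normal if its conditional variances add up to a constant in the limit, in probability, and the sum of its third absolute moments tends to zero~\cite[Corollary 3.1]{HH}. By Markov's inequality, both estimates above hold conditionally on $z_0$, uniformly over a set of $z_0$ whose probability tends to one. Passing to subsequences along which the constant converges, we conclude that the conditional law of $(\br_0-\br_\ell)(z_0)$ is at $d_{BL}$-distance $o_\P(1)$ from $N(0,Y(1-\delta)-Y_0)$.

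\paragraph{Step 5: the last $m-\ell$ examples.} We prove that
\begin{align}\label{eqn_last}
\limsup_n\E\|\rho_m-\rho_\ell\|_2^2\le C_0\delta .
\end{align}
A superscript $+$ means that $z_0$ has been added to the sums that define $G_t$ and $w_t$. Let $\pi_t=\ip{\Phi_0}{G_t\Phi_0}\le1/\lambda_0$. The Sherman--Morrison formula gives $\rho_t(z_0)=(1+\pi_t)\rho_t^+(z_0)$. Hence
\begin{align}\label{eqn_split}
(\rho_m-\rho_\ell)(z_0)=(1+\pi_m)(\rho_m^+-\rho_\ell^+)(z_0)+\frac{\pi_m-\pi_\ell}{1+\pi_\ell}\,\rho_\ell(z_0).
\end{align}

For the first term, write $w_m^+-w_\ell^+=G_m^+\xi$, where
\[
\xi=\sum_{j>\ell}\rho_\ell^+(z_j)\Phi_j-\theta(m-\ell)c,\qquad c=\int\rho_\ell^+\Phi\,dP .
\]
Let $G'=(1+\sum_{j>\ell}\Phi_j\Phi_j^T)^{-1}$. It is independent of $c$, and $G_m^+\preceq G'$. Therefore
\begin{align}\label{eqn_in}
\sum_{j=0}^\ell(\rho_m^+-\rho_\ell^+)(z_j)^2\le\ip{\xi}{G_m^+\xi}\le2\sum_{j>\ell}\rho_\ell^+(z_j)^2+2(m-\ell)^2\ip{c}{G'c}.
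\end{align}
For a fixed invertible $H$ with $0\preceq H\preceq1$,
\[
\E(H^{-1}+\Phi\Phi^T)^{-1}\preceq H-\underline\theta H\Sigma H\preceq(H^{-1}+\underline\theta\Sigma)^{-1}.
\]
Applying this to one example at a time gives $\E G'\preceq(1+\underline\theta(m-\ell)\Sigma)^{-1}$. Since $c=V^*\rho_\ell^+$ and $\Sigma=V^*V$, the right side of (\ref{eqn_in}) has mean at most $C_0(m-\ell)\E\|\rho_\ell^+\|_2^2$.

We have $\|\rho_\ell^+-\rho_\ell\|_2^2\le C\rho_\ell(z_0)^2/m$, so (\ref{eqn_ell}) gives $\E\|\rho_\ell^+\|_2^2\le C_0+o(1)$. The $\ell+1$ terms on the left of (\ref{eqn_in}) are exchangeable. Thus the first term in (\ref{eqn_split}) has mean square at most $C_0\delta+o(1)$.

For the second term, let $G^{(t)}=(1+\sum_{j=1}^t\Phi_j\Phi_j^T)^{-1}$. For $A\succeq0$ we have $0\preceq G-(G^{-1}+A)^{-1}\preceq GAG$. Comparing both $G_m$ and $G_\ell$ with $G=G^{(\ell)}$, we get
\[
\E|\pi_m-\pi_\ell|\le2(m-\ell)\,\E\ip{\Phi_0}{G^{(\ell)}\Phi_{\ell+1}}^2\le C_0(m-\ell)\,\E\ip{\Phi_0}{G^{(\ell+1)}\Phi_{\ell+1}}^2\le C_0\frac{m-\ell}{\ell+1}.
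\]
The middle step is Sherman--Morrison. The last step uses exchangeability and the bound $\sum_{j=1}^{\ell+1}\ip{\Phi_0}{G^{(\ell+1)}\Phi_j}^2\le\|\Phi_0\|^2$.

Let $\bar\pi$ be the average of $\pi_m-\pi_\ell$ over $z_0$. By (\ref{eqn_Q}), the bounded variable $\pi_m-\pi_\ell-\bar\pi$ tends to zero in probability. By (\ref{eqn_Lp}) and (\ref{eqn_close}), its product with $\rho_\ell(z_0)$ tends to zero in mean square. Finally, (\ref{eqn_ell}) gives $\E[\bar\pi^2\|\rho_\ell\|_2^2]\le C_0\E|\bar\pi|+o(1)\le C_0\delta+o(1)$. This proves (\ref{eqn_last}).

Now let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. The first limit in (\ref{eqn_risk}) follows from (\ref{eqn_ell}) and (\ref{eqn_last}). By (\ref{eqn_close}) and (\ref{eqn_last}), the difference $\hat f-f_*=r-\rho_m$ is approximated in mean square by $\br_0-\br_\ell$. Since $\br_t$ is a martingale, $\E\|\br_0-\br_\ell\|_2^2=\E Y_\ell-Y_0$. Also, $Y(1-\delta)-Y_0$ approximates $\sigma_n^2$. The second limit in (\ref{eqn_risk}) follows from (\ref{eqn_Y}), and (\ref{eqn_clt}) follows from Step 4.

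\paragraph{Step 6: the $t$-distribution.} Here $\P(|X|>u)\sim cu^{-\nu}$, so (\ref{cond}) holds for $\nu\ge1$. Let $\nu<1$ and $a=n^{1/\nu}$. With random signs as labels, $f_*=0$ and $|r|=1$. In this step, constants depend only on $\nu$, and $n$ is large. Put
\[
\zeta=\sum_i\frac{ms_i^2}{1+ms_i}\ \ge\ \eta .
\]

We first bound $\zeta$. For $\tau\in(0,1)$, let $x^\tau$ retain only the coordinates with $|x_i|>\tau a$, and let $\Phi'(x)=\Phi(x^\tau)1\{x^\tau\ne0\}$. Then $\|\Phi-\Phi'\|^2\le2|x-x^\tau|/|x|$. We have $\E|x-x^\tau|\le C\tau^{1-\nu}a$ and $\P(|x|<ua)\le\exp(-cu^{-\nu})$ for fixed $u$. Taking $u=\tau^{(1-\nu)/2}$ gives $\E\|\Phi-\Phi'\|^2\le C\tau^{(1-\nu)/2}$.

The kernel of $\Phi'$ vanishes unless its two arguments share a retained coordinate, so $\tr T'^2\le C\tau^{-2\nu}/n$. The function $s\mapsto ms^2/(1+ms)$ is $1$-Lipschitz. By (\ref{eqn_pert}) with $\tau=\gamma^{1/4}$,
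\begin{align}\label{eqn_zeta}
\eta\le\zeta\le C\tau^{(1-\nu)/4}+C\gamma\tau^{-2\nu}\le C\gamma^{(1-\nu)/16}.
\end{align}

Write $\hat f(x^{(0)})=\sum_j\omega_jy^{(j)}$, where $\omega_j=\ip{\Phi_0}{G^{(m)}\Phi_j}$ and $\sum_j\omega_j^2\le1$. Let $\mathcal A_i$ be the set where $x_i\in[9a,10a]$ and $\sum_{l\ne i}|x_l|\le a$. These sets are disjoint. Each has probability at least $c/n$, because $|x|/a$ converges to a positive stable law, which charges $(0,1)$. Two points of the same $\mathcal A_i$ have $g_n\ge1/2$.

Operator convexity of the inverse gives $\E G^{(m-1)}\succeq(1+m\Sigma)^{-1}$. Hence
\[
\E\|(1-G^{(m-1)})\Phi_0\|^2\le\E\ip{\Phi_0}{(1-G^{(m-1)})\Phi_0}\le\zeta .
\]
For small $\gamma$, with probability at least $c/2$, the test point lies in some $\mathcal A_i$ and $\|(1-G^{(m-1)})\Phi_0\|\le1/4$. If $x^{(m)}$ then lies in the same set, Sherman--Morrison gives $\omega_m\ge\frac12(\frac12-\frac14)=\frac18$. Thus $\P(\omega_m\ge1/8)\ge c'/n$.

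At most $64$ weights are that large, so $\P(\max_j\omega_j\ge1/8)\ge c''\gamma$. Flipping the label that has the largest weight shows that $\P(|\hat f(x^{(0)})|\ge1/8)\ge c''\gamma/2$. On the other hand, by (\ref{eqn_zeta}), the law $N(0,\sigma_n^2)$ gives mass at most $2\exp(-c\gamma^{-(1-\nu)/16})$ to $\{|u|\ge1/16\}$. For small $\gamma$ this contradicts (\ref{eqn_clt}). \qed

\section{Proof of Theorem~\ref{thm_curve}}\label{app_curve}

Let $a=\E|X|$ and $\bar M=\E M(X,X')$, so that $(1+g)\bar M=2a$. The kernel $\bar MB$ is the inner product of the centered indicators $1_{A_X}-\E1_{A_X}$ in $L^2(\R)$. Its trace is $a-g\bar M=\bar M(1-g)/2$. Suppose that $u$ is centered and $Bu=0$. Then $\E[u(X)1_{A_X}(t)]=0$ for almost every $t$. Hence $u(X)=0$ on $\{X\ne0\}$, and centering gives $u(X)=0$ almost surely. This proves the stated properties of $B$. In particular, the $e_{S,J}$ form an orthonormal basis of the square integrable functions of the sequence.

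\begin{lemma}\label{lem_trace}
Let $T'$ have the eigenvalue $k!\,n^{-k}b_J$ on $e_{S,J}$ whenever $S\subset\{1,\dots,n\}$ and $|S|=k$, and let it vanish on the orthogonal complement of these functions. Then $\|T-T'\|_{\rm tr}\to0$.
\end{lemma}

\begin{proof}
Write $1_{A_x}/\sqrt{2an}=\sqrt c\,u+\sum_i\phi_i$. Here $\sqrt c\,u$ is the mean, $u$ is a unit vector, $c=g/(1+g)$, and $\phi_i$ is the centered part belonging to coordinate $i$. Enlarge the space by an orthogonal unit vector $u'$. Let $\phi$ be the image of $1_{A_x}/\sqrt{2an}$ under the reflection that exchanges $u$ and $u'$. By (\ref{eqn_feature}) and scaling,
\[
\Phi=\bigoplus_{j\ge1}\phi^{\otimes j}\otimes\chi_j(\|\phi\|^2)\qquad(x\neq0)
\]
is a feature map for $g_n$.

Let $\tilde\phi=\sqrt c\,u'+\sum_i\phi_i$. Its $n+1$ summands lie in fixed orthogonal subspaces. We have $\E\ip{\sum_i\phi_i}{u}^2\le1/(2n)$. Together with the finite first moment, this gives
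\[
\|\phi-\tilde\phi\|\to0,\qquad\|\phi\|^2\to1/2,\qquad\max_i\|\phi_i\|\to0
\]
in probability. Expand $\tilde\phi^{\otimes j}$, and let $\Theta_j$ be the sum of the terms in which no $\phi_i$ is repeated. The omitted terms have total squared norm at most $\binom j2\|\tilde\phi\|^{2j-4}\sum_i\|\phi_i\|^4$, which tends to zero in probability. Let $\Phi'=\bigoplus_j\Theta_j\otimes\chi_j(1/2)$. Each block of $\Phi-\Phi'$ then tends to zero in probability.

We have $\ip{\phi_i(x)}{\phi_i(x')}=(1-c)B(x_i,x_i')/n$ and $\sum_{j\ge k}\binom jkc^{j-k}=(1-c)^{-k-1}$. Hence
\[
\ip{\Phi'(x)}{\Phi'(x')}=g+(1+g)\sum_{k=1}^n\frac{k!}{n^k}\sum_{|S|=k}\ \prod_{i\in S}B(x_i,x_i'),
\]
which is the kernel of $T'$. In particular,
\[
\E\|\Phi'\|^2\le\sum_Jb_J=g+(1+g)\sum_{k\ge1}\Big(\frac{1-g}2\Big)^k=1 .
\]

Fix $j_0$ and $\delta>0$. Let $\Phi''$ consist of the first $j_0$ blocks of $\Phi'$ on the event that together they are within $\delta$ of those of $\Phi$, and let $\Phi''=0$ otherwise. Then
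\[
\E\|\Phi-\Phi''\|^2\le\delta^2+2^{-j_0}+o(1),\qquad \E\|\Phi'-\Phi''\|^2=\E\|\Phi'\|^2-\E\|\Phi''\|^2\le1-\E\|\Phi''\|^2 .
\]
Since $\|\Phi\|=1$, both bounds can be made arbitrarily small. The lemma follows from (\ref{eqn_pert}).
\end{proof}

Fix $S$ and $J$ of size $k$, and let $N=n^k/k!$. For $u>0$, the resolvent identity and Lemma~\ref{lem_trace} give
\[
\big\|(u+NT)^{-1}-(u+NT')^{-1}\big\|_{\rm tr}=o(n^k).
\]
On functions of the sequence, this difference commutes with permutations of the first $n$ coordinates. Its diagonal entries at the $\binom nk$ orthonormal functions $e_{S',J}$, $S'\subset\{1,\dots,n\}$, are therefore equal, and each is $o(1)$. Thus
\[
\ip{e_{S,J}}{(u+NT)^{-1}e_{S,J}}\to(u+b_J)^{-1}\qquad\text{for all }u>0 .
\]
So the spectral measure of $e_{S,J}$ under $NT$ converges weakly to the point mass at $b_J>0$. The functions $s\mapsto s/(s+\tau)$, $\tau>0$, are uniformly bounded and equicontinuous at $b_J$. Hence
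\[
\Big\|mT(\kappa+mT)^{-1}e_{S,J}-\frac{mb_J}{\kappa N+mb_J}\,e_{S,J}\Big\|_2\to0 .
\]
The operator $mT(\kappa+mT)^{-1}$ is a contraction and annihilates $y-f$. We may therefore compute the limit of $f_*$ term by term in the expansion of $f$.

The summands in (\ref{eqn_kappa}) are Lipschitz functions of $s_i$, uniformly in $m$. By (\ref{eqn_pert}) and Lemma~\ref{lem_trace}, we may replace $T$ by $T'$ in those sums at a cost of $o(1)$. An index $J$ of size $j$ contributes the trace $\binom njj!\,n^{-j}b_J$, which is at most $b_J$ and converges to $b_J$. Dominated convergence applies, since $\sum_Jb_J=1$.

If $n^k\ll m\ll n^{k+1}$, then $m\,j!\,n^{-j}b_J$ tends to infinity for $j\le k$ and to zero for $j>k$. Hence $\eta\to0$ and $f_*\to f_{\le k}$ in $L^2$.

If $m/\binom nk\to\gamma$, the same quantity tends to $\infty$, $\gamma b_J$ or $0$ according as $j<k$, $j=k$ or $j>k$. Moreover $\sum_{|J|>k}b_J=2((1-g)/2)^{k+1}$. Every limit point of $\kappa$ thus solves the equation for $\bar\kappa$, which has exactly one positive solution. Hence $\kappa\to\bar\kappa$, $\eta\to\bar\eta$ and $f_*\to\bar f$ in $L^2$.

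In both cases $r$ converges in $L^2$, so the $r^2$ are uniformly integrable. A finite first moment implies (\ref{cond}), and Theorem~\ref{thm_normal} completes the proof. \qed

\section{Proof of Theorem~\ref{thm_heavy}}

Suppose first that $\lambda\to\infty$. Let $\tau=\kappa/m\sim\lambda/m$ and $Q=T(\tau+T)^{-1}$, so that $f_*=Qf$. The spectral theorem gives
\begin{align}\label{eqn_two}
\|(1-Q)Vw\|_2^2\le\tau\|w\|^2,\qquad\|Qu\|_2\le\|Tu\|_2/\tau .
\end{align}

\paragraph{Low orders.} Assume $\tau a_n^k\to0$. Let $\psi=\prod_{i\in S}\psi_i(x_i)$ with $1\le j=|S|\le k$, where $\psi_i(0)=0$ and each $\psi_i'$ is continuous with compact support. Then $\psi_i(x_i)=\ip{w_i}{1_{A_x}}$, where $w_i(i,t)=\sgn(t)\psi_i'(t)$ and $w_i$ vanishes on the other coordinates.

For $\delta>0$, let $b=\delta/a_n$ and $\omega(u)=b^{-1}1_{[b,2b]}(u)\,((j-1)!/u^{j-1})^{1/2}$. Place $w=\bigotimes_{i\in S}w_i\otimes\omega$ in the $j$th block of (\ref{eqn_feature}). Then
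\[
Vw=\psi\cdot\frac1b\int_b^{2b}e^{-u|x|}du,\qquad \|w\|^2=O(a_n^j).
\]
The factor multiplying $\psi$ lies between $e^{-2\delta|x|/a_n}$ and $1$. So $\limsup_n\|Vw-\psi\|_2\to0$ as $\delta\to0$, and (\ref{eqn_two}) gives $Q\psi\to\psi$.

We also have $Q1\to1$. If $\P(x_1=0)=0$, this holds because $1$ is an $L^2$ limit of functions $\psi_1(x_1)$. In the iid case, choose $\psi_1$ with $\E\psi_1(x_1)=1$, and apply the same construction with $j=1$ to $n^{-1}\sum_{i\le n}\psi_1(x_i)$, which tends to $1$ in $L^2$.

The constants and the products $\psi$ span a dense subspace of the space that defines $f_{\le k}$. Hence $Qf_{\le k}\to f_{\le k}$.

\paragraph{High orders.} In the iid case, let $\psi=\prod_{i\in S}\psi_i(x_i)$ with $j=|S|>k$, where now the $\psi_i$ are bounded, centered and compactly supported. Sums of such products approximate $f_{>k}$. Put
\[
\psi^\delta=\psi\cdot1\Big\{\sum_{i\le n,\ i\notin S}|x_i|\ge\delta a_n\Big\}.
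\]
Then $\limsup_n\|\psi-\psi^\delta\|_2\to0$ as $\delta\to0$.

Since the $\psi_i$ are centered, in computing $T\psi^\delta(x')$ we may replace $g_n(x,x')$ by its mixed difference of order $j$, taken between $x_i$ and $0$ for each $i\in S$. The pair $(I,M)$ is additive over the coordinates, and each of these changes moves it by $O(1)$. On the convex region $\{0\le I\le M,\ M\ge\delta a_n\}$, the derivatives of order $j$ of $I/M$ are $O(a_n^{-j})$. Therefore
\begin{align}\label{eqn_high}
\|T\psi^\delta\|_\infty=O(a_n^{-k-1}).
\end{align}
If $\tau a_n^{k+1}\to\infty$, then (\ref{eqn_two}) gives $Qf_{>k}\to0$.

\paragraph{Conclusion.} In both convergence statements we have shown that $f_*\to f_{\le k}$ in $L^2$. So the $r^2$ are uniformly integrable. Also $v_n/\lambda^2\to0$ and $\eta\le1/\lambda\to0$. The second statement of Theorem~\ref{thm_normal} gives $\E\|\hat f-f_*\|_2^2\to0$.

For the lower bound, let $\lambda\ge\lambda_0$ be arbitrary. The Euclidean norm of $\alpha$ in (\ref{eqn_krr}) is at most that of $\mathbf y/\lambda$. Hence, for any positive definite kernel and any $u\in L^2(P)$,
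\begin{align}\label{eqn_inner}
\E|\ip{\hat f}{u}|\le\frac m\lambda\,\|y\|_2\,\|Tu\|_\infty .
\end{align}
Let $u$ be a finite sum of functions $\psi^\delta$ that approximates $f_{>k}$. If $m\ll a_n^{k+1}$, then (\ref{eqn_high}) and (\ref{eqn_inner}) give $\ip{\hat f}{u}\to0$ in $L^1$. The claim follows from $\|\hat f-f\|_2\|u\|_2\ge\ip{f-\hat f}{u}$. \qed

\section{Proof of Theorem~\ref{thm_compare}}

Let $\Pi$ be the orthogonal projection on the span of the $m$ kernel sections. Its rank is at most $m$, and its law is invariant under permutations of the first $n$ coordinates. Form the products $e_{S,J}$ from any orthonormal basis of the centered functions of $X$. For fixed $S$ with $|S|>k$, symmetry gives
\[
\E\|\Pi e_{S,J}\|_2^2\le m\Big/\binom n{|S|}\to0 .
\]
Hence $\E\|\Pi f_{>k}\|_2^2\to0$. The first statement follows from $\|\tilde f-f\|_2\ge\|f-\Pi f\|_2$ and
\[
\|f-\Pi f\|_2\,\|f_{>k}\|_2\ge\ip{f-\Pi f}{f_{>k}}\ge\|f_{>k}\|_2^2-\|f\|_2\|\Pi f_{>k}\|_2 .
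\]

For the second statement, choose an integer $D$ with $m=o(n^{D/2})$. The law of $X$ has infinite support, since $f$ is not a polynomial. So there is a bounded interval on which $f$ does not agree almost surely with any polynomial of degree less than $D$. Hence there is a bounded function $\psi$, supported in this interval, such that
\[
\E[\psi(X)X^j]=0\quad(0\le j<D),\qquad \E[\psi(X)f(X)]\ne0 .
\]
Let $b=(\sum_{i=2}^nx_i^2)^{1/2}$ and $u=\psi(x_1)1\{b^2\ge cn\}$, where $c>0$ is so small that the event has probability tending to one.

With $t=x_1/b$, we have $Cos(x,x')=(c_1t+c_2)/\sqrt{1+t^2}$, where $c_1$ and $c_2$ do not depend on $x_1$ and $c_1^2+c_2^2\le1$. Expand $\varphi(Cos)$ in powers of $t$. The terms of degree less than $D$ integrate to zero against $\psi$. So the operator $T$ of this kernel satisfies $\|Tu\|_\infty=O(n^{-D/2})$. By (\ref{eqn_inner}), $\ip{\tilde f}{u}\to0$ in $L^1$. Since $\|u\|_2$ is bounded and $\ip fu\to\E[\psi(X)f(X)]\ne0$, we conclude that $\liminf\E\|\tilde f-f\|_2^2>0$. \qed

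\end{document}
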